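\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dw}{d_{\mathrm W}}
\newcommand{\dwt}{\bar d_{\mathrm W}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hW}{\widehat W}
\newcommand{\ha}{\widehat a}
\newcommand{\hg}{\widehat g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning High-Dimensional Log-Concave Mixtures\\ in Polynomial Time via Iterated Polynomial Regression}
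\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every log-concave distribution on $\R^d$ can be learned from samples, to any fixed accuracy per coordinate, in time polynomial in $d$. More generally, let $q$ be a mixture of $k$ log-concave distributions, each with covariance at most the identity and mean of norm at most $\sqrt d$. Our algorithm receives samples from any distribution that is $(\eps/\log 3k)^{O(1)}$-close to $q$, in total variation or in Wasserstein distance per coordinate. It runs in time $d^{O_{k,\eps}(1)}$ and outputs a sampler for a distribution $h$ with $W_2(h,q)\le\eps\sqrt d$. No smoothness, strong convexity, separation or parametric form is assumed. By contrast, learning a single log-concave distribution in total variation requires $2^{\Omega(\sqrt d)}$ samples.

The algorithm repeatedly regresses the data on low-degree polynomials in its own earlier residuals. Its analysis rests on a dimension-free stability theorem for polynomials under causal perturbations of Brownian motion that preserve low-order moments.

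The method is not specific to log-concavity. It learns mixtures of strongly Rayleigh distributions, and of uniform distributions over the bases of arbitrary matroids, to Hamming transport cost $\eps d$ in polynomial time. It also estimates $\mathrm{vol}(K)^{1/d}$ within a factor $1\pm\eps$ in polynomial time, given only uniform random points from a convex body $K$.
\end{abstract}

\section{Introduction}

A productive way to learn a nonparametric family of distributions is to prove that its members have good polynomial approximations, and then to fit such an approximation with one general algorithm. Chan, Diakonikolas, Servedio and Sun \cite{CDSS14} carried out this plan on the real line. Their algorithm tolerates misspecification, handles mixtures, and applies to many shape-restricted families at once. A central example is the following.

\begin{theorem}[\cite{CDSS14}]\label{thm:cdss}
A mixture of $k$ log-concave densities on $\R$ can be learned to total variation distance $\eps$ from $\tilde O(k/\eps^{5/2})$ samples in time $\poly(k/\eps)$.
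\end{theorem}

The natural question is whether shape alone also makes learning tractable in high dimension. In total variation it does not: uniform distributions on convex bodies in $\R^d$ already require $2^{\Omega(\sqrt d)}$ samples \cite{GR09}. But total variation is very demanding in high dimension. It regards the cubes $[0,1]^d$ and $[0,1.001]^d$ as essentially disjoint.

This paper shows that the answer changes when error is measured per coordinate. We use
\[
\dw(p,q)=\frac{W_2(p,q)}{\sqrt d}=\inf\Big(\frac1d\,\E|X-X'|^2\Big)^{1/2},
\]
where the infimum is over couplings of $X\sim p$ and $X'\sim q$. Any two isotropic distributions are within $\sqrt2$ of each other, so a small value of $\dw$ means a small relative error. The obvious estimators do not achieve this. The best Gaussian approximation to the isotropic cube has error $\Omega(1)$, and so does the empirical distribution of $e^{o(d)}$ Gaussian samples. We achieve any fixed error in polynomial time.

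\subsection{Related work.}

The univariate theory is now very precise, with nearly linear time algorithms in total variation \cite{ADLS17} and in Hellinger distance \cite{CL26}. Multivariate log-concave density estimation has been studied mainly for fixed $d$ \cite{DKS17,KDR19}, and the sample bounds there are exponential in $d$. The maximum likelihood estimator can be computed in time polynomial in the sample size \cite{ADS19}, but it is subject to the lower bound of \cite{GR09}. Eldan \cite{Eld11} showed that polynomially many random points do not even determine the volume of a convex body within a constant factor.

Efficient algorithms in high dimension typically use Gaussian structure. Examples are implicit moment tensors \cite{DK24} and piecewise polynomial score estimation \cite{GKL24,CKS24}. The latter is the closest algorithmic precedent for our work, since it also uses polynomial regression to learn denoisers at a sequence of noise levels. The general theory of diffusion models \cite{CCL23} applies to far more distributions, but it assumes that accurate denoisers have already been learned.

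Bizeul and Klartag \cite{BK25} study the regression of Lipschitz functions under log-concave measures with subexponentially many samples. Their bounds are governed by the rate of polynomial approximation under the measure. For measures with exponential tails their rates depend on $d$, even in the product case. Our method uses polynomial approximation only under the Gaussian measure. As far as we know, no polynomial bound for learning general log-concave distributions in $\dw$ was previously available, even for the number of samples.

\subsection{Our main result.}

To describe misspecification we use the truncated distance
\[
\dwt(p,q)=\inf\big(\E\min\{|X-X'|^2/d,\,1\}\big)^{1/2}\ \le\ \min\big\{\dw(p,q),\ \dtv(p,q)^{1/2}\big\}.
\]
It allows every point to move slightly and a small fraction of the points to move arbitrarily.

\begin{theorem}\label{thm:lc}
There is an absolute constant $C$ such that for every $k\ge1$ and $\eps\in(0,1/2)$ there is an algorithm with the following guarantee. Let $q$ be a mixture of $k$ log-concave distributions on $\R^d$, each with covariance $\preceq\Id$ and mean of norm at most $\sqrt d$. Let $p$ be any distribution with $\dwt(p,q)\le(\eps/\log 3k)^C$. Given samples from $p$, the algorithm runs in time
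\[
O_{k,\eps}\big(d^{\,\exp(C\log^2(k/\eps))}\big),
\]
and with probability at least $9/10$ outputs a distribution $h$ with $\dw(h,q)\le\eps$.
\end{theorem}

The hypothesis $h$ is an explicit mixture of images of a standard Gaussian under polynomial maps of constant degree, so it can be sampled in polynomial time. We do not provide an evaluator for its density. The exponent is large, and we do not know its optimal dependence on $k$ and $\eps$. As in \cite{CDSS14}, arithmetic operations have unit cost; so does drawing a Gaussian variable.

Theorem~\ref{thm:lc} follows from a general result, Theorem~\ref{thm:main}, about mixtures of \emph{regular} distributions. Roughly, a distribution is regular if its Bayes denoiser under Gaussian noise has a dimension-free Lipschitz constant at each noise level.

\subsection{Applications of the general algorithm.}

Table~\ref{tab} lists the consequences. For a single log-concave distribution no normalization is needed, since the data can be whitened first.

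\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|}\hline
\bf Class of distributions & \bf Guarantee & \bf Reference\\\hline\hline
\multicolumn{3}{|c|}{\bf Continuous distributions over $\R^d$}\\\hline
mixture of $k$ log-concave, misspecified & $\dw\le\eps$ & Theorem~\ref{thm:lc}\\\hline
arbitrary log-concave & $\dw\le\eps$ in its covariance norm & Corollary~\ref{cor:single}\\\hline
arbitrary log-concave & entropy within $\eps d$ & Corollary~\ref{cor:vol}\\\hline
uniform on a convex body & volume within a factor $e^{\eps d}$ & Corollary~\ref{cor:vol}\\\hline\hline
\multicolumn{3}{|c|}{\bf Discrete distributions over $\{0,1\}^d$}\\\hline
mixture of $k$ strongly Rayleigh & Hamming transport cost $\eps d$ & Corollary~\ref{cor:disc}\\\hline
mixture of $k$ matroid basis distributions & Hamming transport cost $\eps d$ & Corollary~\ref{cor:disc}\\\hline
\end{tabular}
\caption{Each guarantee is achieved in time $\poly(d)$ for fixed $k$ and $\eps$.}\label{tab}
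\end{table}

\subsection{Our approach and techniques.}

\noindent{\bf The general algorithm.}
Reveal a sample $X$ gradually through $Y_t=tX+B_t$, where $B$ is a Brownian motion. If $a_t$ is the posterior mean of $X$, then the \emph{innovation} $W_t=Y_t-\int_0^ta_s\,ds$ is again a Brownian motion. For a regular distribution, $a_t$ is close to a low-degree polynomial in the past of $W$. The difficulty is that computing $W$ requires knowing $a$.

We therefore use our own residual $\hW_t=Y_t-\int_0^t\ha_s\,ds$, where $\ha_t$ is the regression of $X$ on polynomials in the past of $\hW$. The law of $\hW$ may be very far from Gaussian in total variation, and we need to evaluate Gaussian polynomial approximations on it. An error bound that grows with the degree would be useless, because each error feeds into all later regressions.

Two observations resolve this. First, the normal equations of the regression force $\hW$ to have the low-order moments of Brownian motion, whether or not $\ha$ is accurate. Second, $\hW$ is adapted, so the path that follows $\hW$ until time $t$ and $W$ afterwards also has these moments. We can thus move from $W$ to $\hW$ through processes that all have Gaussian moments. Along the way, traces of powers of the Jacobian of a polynomial keep their Gaussian expectations. This gives a stability bound whose constant does not depend on the degree (Proposition~\ref{prop:stab}), and Gronwall's inequality closes the argument.

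Mixtures require no change to the regression. A systematic error on one component would make some scalar polynomial in $\hW$ as large as $d$, whereas Gaussian moments allow only $\sqrt d$. A final semidefinite programming step separates the components.

\medskip
\noindent{\bf The applications.}
Each application requires only a bound on posterior covariances. For log-concave distributions this is essentially an estimate of Guan \cite{Gua24} and Klartag--Lehec \cite{KL25}. For the discrete families it is a short calculation.

\medskip
\noindent{\bf Sources of the tools.}
The process $Y$ is Eldan's stochastic localization \cite{Eld13} in its Bayesian form \cite{KP21}. Its derivative with respect to the driving noise is studied in \cite{MS24,KL25}. Our approximation lemma follows Pisier's holomorphic semigroup method \cite{Pis82}; see also \cite{MN14,EI20}. The interpolation between $W$ and $\hW$ is a form of Lindeberg's replacement method. Correcting a predictor or a drift until a family of statistics has prescribed values appears in \cite{DKR21,LCC26}. Our use of Gaussian rounding follows the framework of \cite{BLN21}.

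\medskip
\noindent{\bf Structure of this paper:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the general theorem, and Section~\ref{sec:app} derives the applications.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Norms.}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For a random vector or tensor $V$, a random matrix $N$ with $d$ rows, and an even integer $r$, put
\[
\|V\|=\Big(\frac1d\E|V|^2\Big)^{1/2},\qquad \|N\|_r=\Big(\frac1d\E\tr(NN^*)^{r/2}\Big)^{1/r}.
\]
The norm $\|N\|_r$ is nondecreasing in $r$, equals $\|N\|$ when $r=2$, and is contracted by conditional expectations. When these norms are applied to a function on a Euclidean space, its argument is a standard Gaussian vector. The letters $C,c$ denote absolute constants, and $C_\beta\ge2$ depends only on $\beta$.

\medskip
\noindent{\bf Hermite expansions.}
Let $F=\sum_jF^{=j}$ be the decomposition of $F$ by Hermite degree, and put $U_zF=\sum_jz^jF^{=j}$ for complex $|z|\le1$. For real $z$, Mehler's formula gives $U_zF(x)=\E F(zx+\sqrt{1-z^2}\,g)$ with $g$ standard Gaussian. Also $\|\nabla F\|^2=\sum_jj\|F^{=j}\|^2$.

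\medskip
\noindent{\bf The Gaussian channel.}
For a compactly supported distribution $q$, let $b_t(y)$ and $A_t(y)=\nabla b_t(y)$ be the mean and covariance of
\[
q_{t,y}(dx)\propto e^{\ip yx-t|x|^2/2}\,q(dx).
\]
Let $X\sim q$ and $Y_t=tX+B_t$. The following facts are standard \cite{KP21,KL25}. The conditional law of $X$ given $(Y_s)_{s\le t}$ is $q_{t,Y_t}$. The process $W_t=Y_t-\int_0^tb_s(Y_s)\,ds$ is a Brownian motion in the filtration of $Y$, and this equation determines $Y$ from $W$. Finally, $d\,b_t(Y_t)=A_t(Y_t)\,dW_t$.

\begin{definition}
Let $\beta\ge0$. A compactly supported distribution $q$ with $\E|X|^2\le2d$ is \emph{$\beta$-regular} if
\begin{enumerate}
\item[(R1)] $A_t(y)\preceq(\beta+1/t)\Id$ for all $t>0$ and $y\in\R^d$; and
\item[(R2)] $\|(A_t(Y_t)-(\beta+2)\Id)_+\|_r\le C_0r^4t$ for all $t\in(0,1]$ and all even $r$.
\end{enumerate}
Here $(\cdot)_+$ is the positive part, and $C_0$ is the absolute constant supplied by Lemma~\ref{lem:lcreg}.
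\end{definition}

Both conditions hold if $A_t(y)\preceq\beta\,\Id$ for all $t$ and $y$. The extra room is there to allow exponential tails.

\section{Main result: Learning mixtures of regular distributions in polynomial time}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\beta\ge0$, $k\ge1$ and $\eps\in(0,1/2)$ there are $\tau>0$ and a polynomial-time algorithm with the following guarantee. Suppose that $p$ is supported in $\{|x|\le2\sqrt d\}$ and that $\dw(p,q)\le\tau$ for a mixture $q=\sum_{i=1}^kw_iq_i$ of $\beta$-regular distributions. Given samples from $p$, with probability at least $9/10$ the algorithm outputs $h$ with $\dw(h,p)\le\eps$.

For $\beta=0$ one can take $\tau=(\eps/\log3k)^{C}$, and the exponent of $d$ is at most $\exp(C\log^2(k/\eps))$.
\end{theorem}

The proof uses three constants, chosen later in terms of $\beta,k,\eps$: a horizon $T\ge2$, an even integer $M\ge T$, and a positive multiple $r$ of $4$. Put
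\[
\Delta=T/M,\qquad n=2^{r/4},\qquad\sigma=n^{-1/6},\qquad D=\big\lceil(2/\sigma)^r(r+1)\log(2/\sigma)\big\rceil\le2^{Cr^2}.
\]
Divide $[0,T)$ into the \emph{coarse} intervals $I_j=[t_j,t_{j+1})$, where $t_j=j\Delta$ and $0\le j<M$. Divide each coarse interval into $n^2$ equal \emph{medium} intervals, and each of those into $n$ equal \emph{fine} intervals. We write $W(I)$ for the increment of a process $W$ over an interval $I$, and we put $g_j=W(I_j)/\sqrt\Delta$ and $\hg_j=\hW(I_j)/\sqrt\Delta$. The derivative with respect to $g_l\in\R^d$ is $\partial_l$.

Asymptotic notation refers to $d\to\infty$ with all these constants fixed. We may assume that $d$ is large, since for bounded $d$ the empirical distribution of $O(1)$ samples is accurate.

Sections~\ref{sec:approx} and~\ref{sec:stab} prove the stability theorem, and Section~\ref{sec:struct} shows that it applies to posterior means. Sections~\ref{sec:filter} and~\ref{sec:sep} describe the two stages of the algorithm.

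\subsection{Polynomial approximation with control of the Jacobian.}\label{sec:approx}

\begin{lemma}\label{lem:mult}
Let $z(w)=\tanh(\frac2r\operatorname{artanh}w)$. For complex $|w|<1$, the operator $U_{z(w)}$ is a contraction for $\|\cdot\|_r$ on functions with values in $d\times d$ matrices. In particular, $\|G^{=1}\|_4\le2\|G\|_4$.
\end{lemma}

\begin{proof}
The family $\zeta\mapsto U_{\tanh\zeta}$ is analytic on $|\mathrm{Im}\,\zeta|<\pi/4$. On the closed strip it is strongly continuous and contractive in $L^2$, because $|\tanh\zeta|\le1$ there. For real $\zeta$, Mehler's formula shows that it also contracts the essential supremum of the operator norm. Stein's interpolation theorem for matrix-valued $L^r$ spaces makes it a contraction for $\|\cdot\|_r$ on the lines $\mathrm{Im}\,\zeta=\pm\pi/(2r)$, and hence between them. The map $w\mapsto\frac2r\operatorname{artanh}w$ takes the unit disc into this strip.

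The derivative of $U_{z(w)}G$ at $w=0$ is $\frac2rG^{=1}$. Cauchy's estimate with $r=4$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $F(g_0,\dots,g_{j-1})\in\R^d$, with $j\le M$, be a $C^1$ function with bounded derivative. Suppose that $\|F\|\le\sqrt2$ and $\|\partial_lF\|_r\le L_l$, where $0<L_l\le L$ and $L\ge1$. Then there is a polynomial $P$ of degree at most $D$ in the same variables such that $\|P\|\le3$, $\|P-F\|\le5\sigma L\sqrt M$, and for every $l$,
\[
\|\partial_lP\|_r\le2L_l,\qquad\|\partial_l^2P(g)[g']\|_4\le4L_l/\sigma,\qquad\|\partial_l^3P\|\le3L_l/\sigma^2 .
\]
Here $g'\in\R^d$ is an independent standard Gaussian, and $\partial_l^2P(g)[g']$ is the derivative of the matrix $\partial_lP$ with respect to $g_l$ in the direction $g'$. In particular, $\|\partial_l^2P\|\le4L_l/\sigma$.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{1-\sigma^2}$ and $F_z=\E F+\sum_{m\ge1}z^{m-1}F^{=m}$, so that $\partial_lF_z=U_z\partial_lF$. Choose $w_0\in(0,1)$ with $z(w_0)=\rho$. Then
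\[
1-w_0\ge\frac{1-w_0}{1+w_0}=\Big(\frac{1-\rho}{1+\rho}\Big)^{r/2}\ge(\sigma/2)^r ,
\]
so $w_0^D/(1-w_0)\le\sigma$.

Expand $F_{z(w)}$ in powers of $w$. Since $z(0)=0$, the coefficient of $w^m$ is a polynomial of degree at most $m+1$. By Lemma~\ref{lem:mult} and Cauchy's estimates, this coefficient has norm at most $\|F\|$, and its $l$th Jacobian has $\|\cdot\|_r$ norm at most $L_l$. Let $P_0$ be the sum of the first $D$ terms at $w=w_0$. Then
\[
\|P_0-F_\rho\|\le\sqrt2\,\sigma,\qquad\|P_0\|\le3,\qquad\|\partial_lP_0\|_r\le2L_l.
\]
Set $P=U_\rho P_0$. Since $(1-\rho^m)^2\le m\sigma^2$, we have $\|F_\rho-F\|\le\sigma L\sqrt M$ and $\|P-P_0\|\le2\sigma L\sqrt M$. This gives the bounds on $P$, $P-F$ and $\partial_lP=\rho U_\rho\partial_lP_0$.

The bound on $\partial_l^3P$ follows from $m(m-1)\rho^{2m}\le2/\sigma^4$. For the remaining bound, fix $g$ and average $\partial_lP_0(\rho g+\sigma g'')$ over all blocks of the Gaussian $g''$ except block $l$. The degree-one Hermite part of the result, evaluated at $g'$, is $(\sigma/\rho^2)\,\partial_l^2P(g)[g']$. Apply the last claim of Lemma~\ref{lem:mult}, and integrate its fourth power over $g$.
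\end{proof}

\subsection{Stability under causal perturbations that preserve moments.}\label{sec:stab}

Let $W$ be a Brownian motion with respect to some filtration, and let $\hW_t=W_t+\int_0^te_s\,ds$ for a bounded progressively measurable process $e$. Say that $\hW$ is \emph{$K$-dominated} if
\[
\E\,Q(\hW)^2\le K^2\,\E\,Q(W)^2
\]
for every real polynomial $Q$ of degree at most $rD$ in the increments over the fine intervals.

\begin{proposition}\label{prop:stab}
Let $F$ and $P$ be as in Lemma~\ref{lem:approx}. If $\hW$ is $K$-dominated, then
\[
\|P(\hg)-F(g)\|\le5\sum_l\frac{L_l}{\sqrt\Delta}\int_{I_l}\|e_t\|\,dt+CKML\sigma .
\]
\end{proposition}

A \emph{hybrid} is a process that has the increments of $\hW$ up to an endpoint of a fine interval, and those of $W$ afterwards. The later increments of $W$ are independent of the past. Conditioning on them shows that every hybrid is $K$-dominated.

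A polynomial Jacobian will have some large singular values. The next lemma shows that the perturbation cannot exploit them.

\begin{lemma}\label{lem:frozen}
Let $I$ be a fine or medium interval, and let $N$ be a $d\times d$ matrix of polynomials of degree at most $D$ in the fine increments outside $I$. Suppose that $\|N(W)\|_{m}\le\lambda$, where $m\in\{4,r\}$. Let $\widehat N$ be the value of $N$ on the increments of $\hW$ before $I$ and those of $W$ after $I$. Then for every $\theta>0$,
\[
\|\widehat N(\hW(I)-W(I))\|\le\lambda\theta\int_I\|e_t\|\,dt+2K\lambda\,\theta^{1-m/2}\sqrt{|I|}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the right singular vectors of $\widehat N$ with singular value above $\lambda\theta$. The matrix $\widehat N(\Id-\Pi)$ has operator norm at most $\lambda\theta$, which accounts for the first term. For any vector $v$,
\[
|\widehat N\Pi v|^2\le(\lambda\theta)^{2-m}\,\big|(\widehat N^*\widehat N)^{m/4}v\big|^2 .
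\]
For either $v=\hW(I)$ or $v=W(I)$, the last factor is a sum of squares of polynomials of degree at most $rD$, evaluated on a hybrid. Under Brownian motion $v$ is independent of $N$, so its expectation is at most $|I|\,d\lambda^m$. Domination gives $\|\widehat N\Pi v\|\le K\lambda\theta^{1-m/2}\sqrt{|I|}$ in both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
By Brownian scaling we may take $\Delta=1$. Medium and fine intervals then have lengths $n^{-2}$ and $n^{-3}$. By Lemma~\ref{lem:approx}, it is enough to bound $\|P(\hg)-P(g)\|$.

Replace $W$ by $\hW$ on one medium interval at a time, from left to right. Consider the step for $I\subseteq I_l$. As a function of the increment $x$ over $I$, the polynomial $P$ has the Hermite expansion
\[
P=c_I+N_Ix+\tfrac12H_I[x\otimes x-|I|\Id]+R_I(x).
\]
The coefficients are polynomials in the increments outside $I$. Here $N_I$ and $H_I$ are the averages of $\partial_lP$ and $\partial_l^2P$ over $x\sim N(0,|I|\Id)$, and $R_I$ collects the terms of Hermite degree at least three. We bound the change in each term when $x=W(I)$ becomes $x=\hW(I)$, summed over the $n^2$ intervals $I\subseteq I_l$. Put $V_l=\int_{I_l}\|e_t\|\,dt$.

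\emph{The linear term.} We have $\|N_I\|_r\le2L_l$. By Lemma~\ref{lem:frozen} with $m=r$ and $\theta=2$, the total is at most
\[
4L_lV_l+8KL\,n2^{-r/2}=4L_lV_l+8KL/n.
\]

\emph{The remainder.} Under Brownian motion $\|R_I\|\le|I|^{3/2}\|\partial_l^3P\|$. Apply domination to the hybrids before and after the step. The total is at most $6KL/(n\sigma^2)$.

\emph{The quadratic term.} Write $x=\sum_Jx_J$, summing over the fine intervals $J\subseteq I$. The term equals
\[
\tfrac12\sum_JH_I[x_J\otimes x_J-|J|\Id]+\sum_{J<J'}H_I[x_J\otimes x_{J'}].
\]
Under Brownian motion the $n$ summands in the first sum are orthogonal, so that sum has norm at most $n^{-5/2}\|\partial_l^2P\|$. By domination its total contribution is at most $8KL/(\sigma\sqrt n)$.

In the second sum, replace the fine increments one at a time. The step at $J$ contributes $\widehat N_J(\hW(J)-W(J))$, where $N_J=H_I[\sum_{J'\ne J}x_{J'}]$. Under Brownian motion the argument of $H_I$ is independent of $H_I$ and has covariance at most $n^{-2}\Id$. Hence $\|N_J\|_4\le4L_l/(\sigma n)$ by Lemma~\ref{lem:approx}. Apply Lemma~\ref{lem:frozen} with $m=4$ and $\theta=\sigma n/4$, and sum over the $n^3$ fine intervals in $I_l$. The total is at most
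\[
L_lV_l+32KL/(\sigma^2\sqrt n).
\]

Since $n=\sigma^{-6}$, the block $I_l$ contributes at most $5L_lV_l+CKL\sigma$. Summing over $l$ completes the proof.
\end{proof}

\subsection{The posterior mean as a function of the innovation.}\label{sec:struct}

Let $p,q,\tau$ be as in Theorem~\ref{thm:main}, with all $w_i>0$. Choose a label $\iota$ with $\Pr[\iota=i]=w_i$, a point $X'\sim q_\iota$, and a point $X\sim p$ with $\|X-X'\|\le\tau$. For an independent Brownian motion $B$, put
\[
Y_t=tX+B_t,\qquad a_t=\E[X\mid\iota,(Y_s)_{s\le t}],\qquad W_t=Y_t-\int_0^ta_s\,ds .
\]
Then $W$ is a Brownian motion in the filtration generated by $\iota$ and $Y$. In particular it is independent of $\iota$. Define
\[
\Gamma=(1+\beta T)e^{\beta T},\qquad\ell_l=\Gamma\min\{C_\beta r^4,\,1/t_l\}.
\]
Note that $\Gamma=1$ when $\beta=0$.

\begin{lemma}\label{lem:struct}
Suppose that $\tau+\sqrt\Delta\le1$. There are $C^1$ functions $F_j^i(g_0,\dots,g_{j-1})$ with bounded derivatives such that $\|F_j^i\|\le\sqrt2$, $\|\partial_lF_j^i\|_r\le\sqrt\Delta\,\ell_l$, and
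\[
\delta:=\Big(\sum_j\int_{I_j}\|a_t-F_j^\iota(g)\|^2dt\Big)^{1/2}\le C_\beta\Gamma T^{3/2}(\tau+\sqrt\Delta)^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $b_t$ and $A_t$ be the functions associated with $q_\iota$, and let $\mu$ be its mean. Let $Y^\circ$ solve $Y_t^\circ=W_t+\int_0^tb_s(Y_s^\circ)\,ds$, and put $a_t^\circ=b_t(Y_t^\circ)$. Given $\iota$, the process $Y^\circ$ has the law of $Y_t'=tX'+B_t$. Define
\[
F_j^i=\E[a^\circ_{t_j}\mid\iota=i,\ g_0,\dots,g_{j-1}].
\]
Jensen's inequality gives $\|F_j^i\|\le\sqrt2$.

\emph{The derivatives.} Abbreviate $A_t=A_t(Y_t^\circ)$, and let $G(s,t)$ solve $\partial_tG=A_tG$ with $G(s,s)=\Id$. Write $W$ as its piecewise linear interpolation on the coarse grid plus independent Brownian bridges. Compact support gives $b$ bounded derivatives, so $a^\circ_{t_j}$ is a $C^1$ function of $g$ with bounded derivative, and
\[
\partial_la^\circ_{t_j}=\Delta^{-1/2}\int_{I_l}A_{t_j}G(s,t_j)\,ds .
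\]
It therefore suffices to show that $\|A_tG(s,t)\|_r\le\Gamma\min\{C_\beta r^4,1/s\}$. By (R1),
\begin{equation}\label{eq:flow}
\|A_tG(s,t)\|_\op\le(\beta+1/t)\,e^{\beta T}\,t/s\le\Gamma/s .
\end{equation}
For $s\le1$, put $A_u''=(A_u-(\beta+2)\Id)_+$, let $G'$ be the flow generated by $A_u-A_u''$, and let $t'=\min\{t,1\}$. Duhamel's formula gives
\[
A_tG(s,t)=A_tG(t',t)G'(s,t')+\int_s^{t'}A_tG(u,t)A_u''G'(s,u)\,du .
\]
Here $\|G'\|_\op\le e^{\beta+2}$. The first term has $\|\cdot\|_r$ norm at most $C_\beta\Gamma r^4$, by (R2) if $t\le1$ and by \eqref{eq:flow} otherwise. By \eqref{eq:flow} and (R2), the integrand has norm at most $e^{\beta+2}(\Gamma/u)\,C_0r^4u$. This proves the derivative bound.

\emph{The approximation.} Put $t_*=(\tau+\sqrt\Delta)^{2/3}$. We first record a comparison inequality. Let $y_t=\omega_t+\int_0^t\alpha_s\,ds$, where $\alpha_t=b_t(y_t)+v_t$ for $t\ge t_*$, and let $y',\omega',\alpha',v'$ be another such system. The function
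\[
x(t)=\Big\|\int_0^t(\alpha_s-\alpha_s')\,ds\Big\|+\sup_s\|\omega_s-\omega_s'\|
\]
bounds $\|y_t-y_t'\|$. By (R1) it satisfies $\dot x\le(\beta+1/t)x+\|v_t-v_t'\|$ for $t\ge t_*$. Hence, for $t_*\le t\le T$,
\begin{equation}\label{eq:compare}
\|b_t(y_t)-b_t(y_t')\|\le\frac\Gamma{t_*}\Big(x(t_*)+\int_{t_*}^T\|v_s-v_s'\|\,ds\Big).
\end{equation}

Now let $v_t=a_t-b_t(Y_t)$. By Girsanov's theorem (compare \cite{Ver10}), $\frac d2\int_0^T\|v_t\|^2dt$ is the relative entropy of the path $Y$ with respect to $Y'$, conditioned on $\iota$ and averaged. By joint convexity this is at most $\frac T2\E|X-X'|^2$. So $\int_0^T\|v_t\|^2dt\le T\tau^2$.

For $t\le1$, (R2) and It\^o's isometry give $\|a_t^\circ-\mu\|\le C_\beta\sqrt t$. Since $\|Y_t-Y_t'\|\le t\tau$, (R1) then gives $\|b_t(Y_t)-\mu\|\le C_\beta(\sqrt t+\tau)$. Apply \eqref{eq:compare} to $Y$ and $Y^\circ$, and use these last two bounds directly when $t<t_*$. We obtain
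\[
\|b_t(Y_t)-a_t^\circ\|\le C_\beta\Gamma\,(t_*^{3/2}+T\tau)/t_*\le C_\beta\Gamma T\sqrt{t_*}\qquad(0\le t\le T).
\]

Next compare $Y^\circ$ with the system in which $\omega_t'=W_{t_j}$ on $I_j$, $\alpha_t'=\mu$ for $t<t_*$, and $v'=0$. Then $\alpha'_{t_j}$ is a function of $\iota,g_0,\dots,g_{j-1}$. Since conditional expectation is an orthogonal projection,
\[
\|a^\circ_{t_j}-F_j^\iota\|\le\|a^\circ_{t_j}-\alpha'_{t_j}\|\le C_\beta\Gamma(t_*^{3/2}+\sqrt\Delta)/t_*\le C_\beta\Gamma\sqrt{t_*}.
\]
Finally, $a^\circ$ is a martingale, so $\sum_j\int_{I_j}\|a_t^\circ-a^\circ_{t_j}\|^2dt\le2\Delta$. The lemma follows from
\[
a_t-F_j^\iota=v_t+(b_t(Y_t)-a_t^\circ)+(a_t^\circ-a_{t_j}^\circ)+(a^\circ_{t_j}-F_j^\iota).\qedhere
\]
\end{proof}

\subsection{Learning the innovation by iterated regression.}\label{sec:filter}

Let $Z_t$ list the increments $\hW(J\cap[0,t])$ over all fine intervals $J$. It has $Mn^3d=O(d)$ coordinates. Let $\varphi(Z)$ be the vector of all monomials in $Z$ of degree at most $2rD$.

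\begin{framed}
\noindent{\bf Algorithm {\tt Learn-Filter}:}

\smallskip
\noindent{\bf Input:} samples from $p$; a radius $R$, a ridge parameter $\lambda$, a batch size $N$, and a step $s$ that divides the length of a fine interval.

\noindent{\bf Output:} matrices $\Theta_u$ for $u=0,s,\dots,T-s$.

\smallskip
\noindent To \emph{run the filter} on a point $X$, start from $\hW_0=0$. At time $u$, discard the run if $|Z_u|>R$. Otherwise put $\ha_u=\Theta_u\varphi(Z_u)$ and, using fresh Gaussian noise,
\[
\hW_{u+s}=\hW_u+s(X-\ha_u)+(B_{u+s}-B_u).
\]
Let $\chi_u$ indicate that the run has not been discarded at or before time $u$.

\smallskip
\noindent For $u=0,s,\dots,T-s$:
\begin{enumerate}
\item Draw $N$ new samples, and run the filter on each of them up to time $u$.
\item With $\hE$ denoting the average over these runs and $\varphi=\varphi(Z_u)$, set
\[
\Theta_u=\hE[\chi_uX\varphi^*]\,\big(\hE[\chi_u\varphi\varphi^*]+\lambda\Id\big)^{-1}.
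\]
\end{enumerate}
\end{framed}

For the analysis, fix the learned matrices and run the filter on the pair $(X,B)$ of Section~\ref{sec:struct}. For $t\in[u,u+s)$ define
\[
\ha_t=\chi_u\Theta_u\varphi(Z_u),\qquad e_t=\chi_u(a_t-\ha_t),\qquad\hW_t=W_t+\int_0^te_{t'}\,dt'.
\]
This agrees with the computed process until the run is discarded. After that it follows the true innovation, which the algorithm never needs to compute.

\begin{lemma}\label{lem:moments}
Let $R\ge1$ and $1/\nu\ge1$ be polynomial in $d$. One can choose $1/\lambda$, $1/s$ and $N$ polynomial in $d$ so that the following hold with probability $99/100$ over the training samples.
\begin{enumerate}
\item[(i)] $\E\ip{e_t}{\ha_t}\ge-1$ for all $t$.
\item[(ii)] A run is discarded with probability $O(d/R^2)$.
\item[(iii)] Every monomial of degree at most $2rD$ in $Z_T$ has expectation within $O(\nu)$ of its expectation under Brownian motion.
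\end{enumerate}
\end{lemma}

\begin{proof}
Take $\lambda=\nu^2/(4d)$. Suppose first that $\Theta=\Theta_u$ is computed from exact expectations. The normal equations give
\[
\E[\chi_u(X-\ha_u)\varphi^*]=\lambda\Theta,\qquad\E\ip X{\ha_u}=\E|\ha_u|^2+\lambda|\Theta|^2 .
\]
Since $|X|^2\le4d$, it follows that $\E|\ha_u|^2\le4d$ and $\lambda|\Theta|^2\le d$.

The variables $X$ and $\chi_u\varphi$ are polynomially bounded, and the matrix being inverted is at least $\lambda\Id$. By Hoeffding's inequality and a union bound over the steps, a polynomial $N$ therefore ensures, for every $u$,
\begin{equation}\label{eq:normal}
|\E[\chi_u(X-\ha_u)\varphi^*]|\le\nu,\quad\E\ip{X-\ha_u}{\ha_u}\ge-1,\quad\E|\ha_u|^2\le5d,\quad|\Theta_u|\le2\sqrt{d/\lambda}.
\end{equation}
In the first two inequalities we may replace $X$ by $a_t$ for any $t\ge u$. This proves (i). Moreover $\E|e_t|^2\le18d$, so Doob's inequality gives $\E\sup_t|Z_t|^2=O(d)$. This proves (ii).

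For (iii), let $f$ be a monomial, and let $f_t(z)$ be the expectation of $f$ when $z$ is completed by Brownian increments on $[t,T]$. This is a polynomial with $O(1)$ terms and bounded coefficients. Write $\partial$ for the gradient with respect to the increment over the current fine interval. By It\^o's formula,
\[
\E f(Z_T)-f_0(0)=\int_0^T\E\ip{\partial f_t(Z_t)}{e_t}\,dt .
\]
For $t\in[u,u+s)$, the integrand with $Z_u$ in place of $Z_t$ is $O(\nu)$ by \eqref{eq:normal}. On the event $e_t\ne0$, both $|Z_u|$ and $|e_t|$ are bounded by a polynomial in $d$ that does not depend on $s$ or $N$. The replacement therefore costs at most $\poly(d)\sqrt s$. Choose $s$ to make this at most $\nu$, and then choose $N$.
\end{proof}

We fix $1/\nu$ to be a sufficiently large polynomial. By (iii), the Gram matrix under $\hW$ of the orthonormal Hermite polynomials of degree at most $rD$ is then within $1/2$ of the identity in operator norm. In particular, $\hW$ is $\sqrt2$-dominated.

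\begin{proposition}\label{prop:filter}
Given $\beta,k,T$ and $\theta\in(0,1/2)$, there are $M,r,\tau$ such that the following holds for large $d$, whenever the conclusions of Lemma~\ref{lem:moments} hold. We have $\int_0^T\|e_t\|^2dt\le\theta^2$. There are also polynomial maps $P^1,\dots,P^k:\R^{Md}\to\R^d$ of degree at most $D$, with $\|P^i\|\le3$ and $\|\nabla P^i\|_4\le B_0:=2M\ell_0$, such that
\[
\max\big\{\|X-P^\iota(\hg)\|,\ \|X-P^\iota(g)\|\big\}\le\sqrt{2/T}+\theta .
\]
For $\beta=0$ one can take $r\le C\log(kT/\theta)$ and $\tau\ge(\theta/(T\log3k))^C$.
\end{proposition}

\begin{proof}
Let $P_j^i$ be the polynomial that Lemma~\ref{lem:approx} assigns to $F_j^i$, with $L_l=\sqrt\Delta\,\ell_l$ and $L=\ell_0$. Let $x_j$, $y_j$ and $\delta_j$ be the root mean squares, over $t\in I_j$, of
\[
\|e_t\|,\qquad\|a_t-P_j^\iota(\hg)\|,\qquad\|a_t-F_j^\iota(g)\|,
\]
respectively. Put $S_j=\Delta\sum_{l<j}\ell_lx_l$.

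Conditionally on $\iota=i$, the process $W$ is a Brownian motion and $\hW$ is $\sqrt{2/w_i}$-dominated. Apply Proposition~\ref{prop:stab} under each of these conditional laws, and combine the results by Minkowski's inequality. This gives
\begin{equation}\label{eq:y}
y_j\le\delta_j+5S_j+\zeta,\qquad\text{where }\zeta=C\sqrt k\,M\ell_0\sigma .
\end{equation}

We next bound $x_j$ in terms of $y_j$. By Lemma~\ref{lem:moments}(i), $\E|e_t|^2\le\E\ip{e_t}{a_t}+1$. Integrating over $I_j$, we get
\[
\Delta d\,x_j^2\le\Delta d\,x_jy_j+\E\ip{P_j^\iota(\hg)}{\hW(I_j)-W(I_j)}+\Delta .
\]
The vector $P_j^\iota(\hg)$ is determined at time $t_j$, so its inner product with $W(I_j)$ has mean zero. By domination,
\[
\E\ip{P_j^\iota(\hg)}{\hW(I_j)}\le\Big(\sum_i\E\ip{P_j^i(\hg)}{\hW(I_j)}^2\Big)^{1/2}\le\sqrt{18k\Delta d}.
\]
Thus $x_j^2\le x_jy_j+O(d^{-1/2})$, and so $x_j\le y_j+\zeta$ for large $d$.

Together with \eqref{eq:y}, this yields $S_{j+1}\le(1+5\Delta\ell_j)S_j+\Delta\ell_j(\delta_j+2\zeta)$. Since $\sum_j\Delta\delta_j^2=\delta^2$,
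\[
S_M\le\exp\Big(5\Delta\sum_j\ell_j\Big)\,\ell_0\,(\sqrt T\delta+2T\zeta),\qquad\Delta\sum_j\ell_j\le\Delta\ell_0+\Gamma\big(1+\log(C_\beta r^4T)\big).
\]
Suppose that $\Delta\ell_0\le1$. By Lemma~\ref{lem:struct} there is $\Lambda=(C_\beta rT)^{C\Gamma}\ge\ell_0$ such that
\begin{equation}\label{eq:total}
\delta+\sqrt T(5S_M+2\zeta)\le\Lambda\big((\tau+\sqrt\Delta)^{1/3}+\sqrt k\,M\sigma\big).
\end{equation}

Take $\tau=(\theta/4\Lambda)^3$, and let $M$ be the least even integer with $\sqrt\Delta\le\tau$. Then $\Delta\ell_0\le1$, and the first term on the right of \eqref{eq:total} is at most $\theta/2$. Both $\Lambda$ and $M$ grow polynomially in $r$, whereas $\sigma=2^{-r/24}$. A large enough $r$ therefore makes the second term at most $\theta/2$ as well. When $\beta=0$ we have $\Gamma=1$, which gives the stated bounds on $r$ and $\tau$.

The left side of \eqref{eq:total} bounds $(\sum_j\Delta x_j^2)^{1/2}$, which proves the first claim. For the second, choose $j$ with $t_j\ge T/2$ and $\delta_j\le\delta$, and put $P^i=P_j^i$. For $t\in I_j$ we have $\|X-a_t\|\le\|X-Y_t/t\|\le\sqrt{2/T}$. Now use \eqref{eq:y} for $P^\iota(\hg)$, and $\|P_j^i-F_j^i\|\le\zeta$ for $P^\iota(g)$. The bounds on $P^i$ and $\nabla P^i$ come from Lemma~\ref{lem:approx}.
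\end{proof}

\subsection{Separating the components.}\label{sec:sep}

We can now produce pairs $(\hg,X)$ with $X\approx P^\iota(\hg)$, but the labels are hidden. We build a small dictionary of polynomial maps and fit each pair separately. A single pair supplies $d$ equations, which is enough to determine a bounded number of coefficients.

Let $(z_a,X_a)$, for $1\le a\le S$, be pairs with $|X_a|\le2\sqrt d$ and hidden labels $\iota_a$. Let $\hE$ denote the average over $a$, and let $g$ be a standard Gaussian in $\R^{Md}$. Call a polynomial map $Q:\R^{Md}\to\R^d$ \emph{admissible} if it has degree at most $D$, $\|Q\|\le21$ and $\|\nabla Q\|_4\le4B_0$.

\begin{framed}
\noindent{\bf Algorithm {\tt Separate}:}

\smallskip
\noindent{\bf Input:} the pairs $(z_a,X_a)$ and an accuracy $\eta\in(0,1)$.

\noindent{\bf Output:} a polynomial map $H_a$ for each $a$.

\smallskip
\noindent Start with an empty list $Q_1,Q_2,\dots$, and repeat the following steps.
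\begin{enumerate}
\item For each $a$, minimize $\frac1d|X_a-\sum_lc_lQ_l(z_a)|^2+|c|^2$ over $c$. Let $\Psi_a$ be the minimum, $H_a=\sum_lc_lQ_l$ the fitted map, and $\rho_a=X_a-H_a(z_a)$ the residual.
\item If $\hE\Psi_a\le4\eta^2$, stop.
\item Append an admissible $Q$ with $\hE\ip{\rho_a}{Q(z_a)}^2\ge\eta^4d^2/k$, found as in the proof below.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:sep}
Let $P^1,\dots,P^k$ have degree at most $D$, with $\|P^i\|\le3$ and $\|\nabla P^i\|_4\le B_0$. Suppose that
\begin{enumerate}
\item[(a)] $\hE f(z_a)^2\le2\,\E f(g)^2$ for every polynomial $f$ of degree at most $2D$; and
\item[(b)] $\hE|X_a-P^{\iota_a}(z_a)|^2\le\eta^2d$.
\end{enumerate}
Then for large $d$, with probability $99/100$, {\tt Separate} stops in polynomial time, and the Gaussian norms of the errors satisfy $\hE\|H_a-P^{\iota_a}\|^2\le16\eta^2$.
\end{lemma}

\begin{proof}
\emph{Concentration.} An admissible $Q$ has $\E\|\nabla Q\|_\op^4=O(d)$, and $\E|Q|^4=O(d^2)$ by hypercontractivity. For admissible $Q,Q'$, the Gaussian Poincar\'e inequality and Cauchy--Schwarz therefore give $\mathrm{Var}\ip Q{Q'}=O(d^{3/2})$. By (a), simultaneously for all admissible pairs,
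\begin{equation}\label{eq:gram}
\hE\Big(\tfrac1d\ip{Q(z_a)}{Q'(z_a)}-\tfrac1d\E\ip{Q(g)}{Q'(g)}\Big)^2=O(d^{-1/2}).
\end{equation}

\emph{Step 3.} We have $|\rho_a|^2/d\le\Psi_a\le4$, and the normal equations give $\ip{\rho_a}{X_a}=d\Psi_a$. Suppose that $\Psi=\hE\Psi_a>4\eta^2$. By (b),
\[
\tfrac1d\hE\ip{\rho_a}{P^{\iota_a}(z_a)}\ge\Psi-\eta\sqrt\Psi\ge2\eta^2 .
\]
So the quadratic form $V(Q)=\hE\ip{\rho_a}{Q(z_a)}^2/d^2$ is at least $4\eta^4/k$ at some $P^i$.

Let $Q$ be a random polynomial map of degree at most $D$ whose coefficient vector is centered Gaussian with covariance $\Sigma$. Maximize $\E_\Sigma V(Q)$ over $\Sigma\succeq0$, subject to
\[
\E_\Sigma\|Q\|^2\le9,\qquad\E_g\big|\E_\Sigma\nabla Q\nabla Q^*\big|^2\le B_0^4d,\qquad\E_g\big|\E_\Sigma\nabla Q^*\nabla Q\big|^2\le B_0^4d .
\]
This is an explicit bounded convex program of polynomial size, and a small multiple of the identity is strictly feasible. Each $P^i\otimes P^i$ is feasible, so the ellipsoid method finds a feasible $\Sigma$ of value at least $2\eta^4/k$.

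Draw $Q$ with this covariance. For a Gaussian matrix $G=\sum_m\gamma_mG_m$, Wick's formula gives
\[
\E\tr(GG^*)^2=|\E GG^*|^2+|\E G^*G|^2+\sum_{m,m'}\tr\big((G_mG_{m'}^*)^2\big)\le|\E GG^*|^2+2|\E G^*G|^2 .
\]
Hence $\E_\Sigma\|\nabla Q\|_4^4\le3B_0^4$. By Markov's inequality, $Q$ fails to be admissible with probability at most $1/24$. Since $\E V^2\le3(\E V)^2$, the Paley--Zygmund inequality gives $V(Q)\ge\eta^4/k$ with probability at least $1/12$. Both properties can be checked, so an expected $24$ draws suffice.

\emph{Termination.} Put $s_a=\ip{\rho_a}{Q(z_a)}/d$ and $u_a=|Q(z_a)|^2/d$, so that $s_a^2\le4u_a$. Appending $Q$ lowers $\Psi$ by at least
\[
\hE\frac{s_a^2}{1+u_a}\ge\frac{(\hE s_a^2)^2}{\hE[4u_a(1+u_a)]}\ge\frac{\eta^8}{Ck^2},
\]
where we used \eqref{eq:gram}. Thus there are $O(1)$ rounds.

\emph{Accuracy.} At termination, $\hE|H_a(z_a)-P^{\iota_a}(z_a)|^2\le9\eta^2d$. Each difference $H_a-P^{\iota_a}$ is a combination of the same $O(1)$ admissible maps, namely the $Q_l$ and the $P^i$. Its coefficient vector has squared length at most $5$. Applying \eqref{eq:gram} to every pair of these maps gives $\hE\|H_a-P^{\iota_a}\|^2\le9\eta^2+O(d^{-1/4})$.
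\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}.}

Put $\eta=\eps/5$, $\theta=\eta/20$ and $T=800/\eta^2$, and take $M,r,\tau$ from Proposition~\ref{prop:filter}. Run {\tt Learn-Filter}. Run the learned filter on $S$ new samples $X_a$, and let $z_a$ be the resulting vectors $\hg$. Apply {\tt Separate}, halting it if it exceeds its time bound. Output the law $h$ of $H_a(g)$, where $a$ is uniform and $g$ is an independent standard Gaussian.

We check the hypotheses of Lemma~\ref{lem:sep}. The Gram matrix under $\hg$ of the Hermite polynomials of degree at most $2D$ has norm at most $3/2$. By domination, a product of two of these polynomials has second moment $O(1)$. Chebyshev's inequality therefore gives (a) with probability $99/100$ for some $S=d^{O(D)}$. We then choose $R$ so that, with probability $99/100$, none of the $S$ runs is discarded. Proposition~\ref{prop:filter} gives $\|X-P^\iota(\hg)\|\le\eta/10$, so (b) holds with probability $99/100$.

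Let $\widehat w$ be the empirical distribution of the labels, and let $\pi_i$ be the law of $P^i(g)$. With probability $99/100$ we have $\dtv(\widehat w,w)=o(1)$. Passing through $\sum_i\widehat w_i\pi_i$ and $\sum_iw_i\pi_i$, we obtain
\[
\dw(h,p)\le4\eta+6\sqrt{\dtv(\widehat w,w)}+\|X-P^\iota(g)\|\le\eps .
\]
The failure probabilities sum to less than $1/10$. All sample sizes and running times are $O(d^{\poly(rD)})$, and $D\le2^{Cr^2}$. For $\beta=0$, the bounds in Proposition~\ref{prop:filter} give the stated tolerance and exponent. \qed

\section{Applications}\label{sec:app}

\subsection{Applications to distributions over continuous domains.}

\subsubsection{Log-concave distributions and their mixtures.}

The structural result we need is the following variant of estimates in \cite{Gua24,KL25}. We use it without isotropy, so we include a proof in Appendix~\ref{ap}.

\begin{lemma}\label{lem:lcreg}
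For a suitable absolute constant $C_0$, every compactly supported log-concave density with covariance $\preceq\Id$ and $\E|X|^2\le2d$ is $0$-regular.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Let $R_0=C_1\log(3k)/\eps$ for a large absolute constant $C_1$. Divide each sample by $R_0$ and project it onto the ball of radius $2\sqrt d$. Call the resulting distribution $p'$, and let $q'$ be $q$ scaled by $1/R_0$. Borell's lemma states that a log-concave vector satisfies $\Pr[|X|\ge s(\E|X|^2)^{1/2}]\le Ce^{-cs}$. Since the projection is a contraction onto a set of diameter $4\sqrt d$,
\begin{equation}\label{eq:trunc}
\dw(p',q')\le4\,\dwt(p,q)+Ce^{-cR_0}.
\end{equation}

Each component of $q'$ is a $W_2$ limit of densities covered by Lemma~\ref{lem:lcreg}: add a little Gaussian noise and condition on a large ball. Apply Theorem~\ref{thm:main} with $\beta=0$ and accuracy $\eps/(2R_0)$. Its tolerance $\tau$ is at least $R_0^{-C}$, and we may assume $\tau\le\eps/(2R_0)$. If $C_1$ and the constant in Theorem~\ref{thm:lc} are large enough, the right side of \eqref{eq:trunc} is less than $\tau$. Scaling the output by $R_0$ gives $\dw(h,q)\le\eps$.
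\end{proof}

\begin{corollary}\label{cor:single}
Fix $\eps>0$. Given samples from any log-concave density $p$ on $\R^d$, one can compute in polynomial time a distribution $h$ such that, with probability at least $4/5$, some coupling of $X\sim p$ and $X'\sim h$ satisfies $\E|\Sigma^{-1/2}(X-X')|^2\le\eps^2d$. Here $\Sigma$ is the covariance of $p$.
\end{corollary}

\begin{proof}
Standardized log-concave marginals have bounded fourth moments. Hence, with probability $9/10$, the empirical mean and covariance of $\poly(d)$ samples give an affine map after which $\frac12\Id\preceq\Sigma\preceq\Id$ and the mean has norm at most $1$. Apply Theorem~\ref{thm:lc} with $k=1$ and accuracy $\eps/2$, and undo the map.
\end{proof}

\subsubsection{Entropy and volume from random points.}

Write $\mathcal H$ for differential entropy. Recall that polynomially many points cannot determine a volume within a constant factor \cite{Eld11}.

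\begin{corollary}\label{cor:vol}
Fix $\eps>0$. Given samples from any log-concave density on $\R^d$, its entropy can be estimated within $\eps d$ in polynomial time, with probability at least $3/4$. In particular, the volume of a convex body can be estimated within a factor $e^{\eps d}$ from uniform random points in polynomial time.
\end{corollary}

This corollary alone uses the recently proved KLS conjecture: isotropic log-concave distributions have Poincar\'e constant at most $C$ \cite{BKL26}. Combined with the entropy jump theorem of Ball and Nguyen \cite{BN12}, it gives
\begin{equation}\label{eq:jump}
\mathcal D(X_1+X_2)\le(1-c)\,\mathcal D(X_1)
\end{equation}
for i.i.d.\ log-concave $X_1,X_2$. Here $\mathcal D$ denotes relative entropy with respect to the Gaussian with the same mean and covariance.

\begin{proof}
Whiten the data as in Corollary~\ref{cor:single}, which shifts the entropy by a known amount. Let $V$ have the resulting density $f$, and let $g$ be an independent standard Gaussian in $\R^d$.

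We first show that a little noise changes the entropy only a little. Any convex combination $V'$ of copies of $V$ satisfies $\mathcal H(V')\le-\E\log f(V')\le\mathcal H(V)$, as observed in \cite{CZ94}. For the average of two copies, this and \eqref{eq:jump} give $\mathcal D(V)\le Cd$. Let $U$ be $\alpha$ times the average of $m=2^j$ further independent copies. Then $\mathcal D(U)\le C(1-c)^jd$. By submodularity of the entropy of independent sums \cite{Mad08},
\begin{align*}
0\le\mathcal H(V+\sqrt sg)-\mathcal H(V)&\le\big[\mathcal H(V+U)-\mathcal H(V)\big]+\big[\mathcal H(U+\sqrt sg)-\mathcal H(U)\big]\\
&\le d\,\big(\alpha+sm/\alpha^2+C(1-c)^j\big).
\end{align*}
The last step bounds $\mathcal H(U+\sqrt sg)$ by the entropy of a Gaussian with the same covariance. Choosing $\alpha$, $j$ and $s$ in terms of $\eps$ makes this at most $\eps d/4$.

Next let $X$ be the projection of $V/R_0$ onto the ball of radius $2\sqrt d$, and let $T=R_0^2/s$. Then $\|X-V/R_0\|\le\tau':=Ce^{-cR_0}$. A distribution convolved with $N(0,\Id/T)$ has Fisher information at most $Td$, and its negative log-density has Hessian at most $T\,\Id$. Bounding each entropy by the cross entropy with the other distribution gives
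\[
\big|\mathcal H(X+g/\sqrt T)-\mathcal H(V/R_0+g/\sqrt T)\big|\le d\,(\sqrt T\tau'+T\tau'^2/2).
\]
Take $\theta^2=\min\{\eps,1\}/8$. Choose $R_0$ so large that the last bound is at most $\eps d/4$, and that $\tau'$ is below the tolerance of Proposition~\ref{prop:filter} for $\beta=0$ and $k=1$. This is possible because that tolerance is polynomial in $\theta/T$.

The I-MMSE identity \cite{GSV05} states that
\[
\mathcal H(X+g/\sqrt T)=\frac d2\log\frac{2\pi e}T+\frac12\int_0^T\E|X-a_t|^2dt .
\]
By Proposition~\ref{prop:filter} and Lemma~\ref{lem:moments}(ii), replacing $a_t$ by $\ha_t$ changes the integral by at most $(\theta^2+o(1))d$. The new integrand is polynomially bounded, so polynomially many runs of the filter estimate the integral within $\eps d/4$. Adding $d\log R_0$ undoes the scaling. For bounded $d$, the continuity bound above lets us replace $X$ by an empirical distribution instead.
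\end{proof}

\subsection{Learning discrete distributions.}

The \emph{generating polynomial} of a distribution $q$ on $\{0,1\}^d$ is $G_q(z)=\E\prod_iz_i^{X_i}$. It is log-concave on the positive orthant when $q$ is uniform over the bases of any matroid \cite{AOV18}. The same holds when $q$ is strongly Rayleigh, which includes all determinantal point processes with Hermitian kernel \cite{BBL09,AOV18}.

\begin{corollary}\label{cor:disc}
For every $k$ and $\eps>0$ there are $\tau>0$ and a polynomial-time algorithm with the following guarantee. Suppose that $p$ on $\{0,1\}^d$ is within $\dw$ distance $\tau$ of a mixture of $k$ distributions with log-concave generating polynomials. Given samples from $p$, with probability at least $9/10$ the algorithm outputs a distribution on $\{0,1\}^d$ that can be coupled with $p$ at expected Hamming distance at most $\eps d$.
\end{corollary}

\begin{proof}
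Let $q$ be a component and put $z_i=e^{y_i-t/2}$. Direct differentiation gives
\[
A_t(y)=\mathrm{diag}(b_t(y))+\mathrm{diag}(z)\,\nabla^2\log G_q(z)\,\mathrm{diag}(z)\preceq\Id .
\]
So $q$ is $1$-regular. Apply Theorem~\ref{thm:main} with accuracy $\sqrt\eps/2$, and round the output to the nearest point of $\{0,1\}^d$. Rounding at most doubles the distance to any point of the cube, and on the cube squared distance equals Hamming distance.
\end{proof}

\appendix
\section{Omitted proofs}\label{ap}

\subsection{Proof of Lemma~\ref{lem:lcreg}.}

The measure $q_{t,y}$ is $t$-strongly log-concave. The Brascamp--Lieb inequality therefore gives $A_t(y)\preceq\Id/t$, which is (R1). For (R2) we follow Guan's method \cite{Gua24}. It uses Klartag's improved Lichnerowicz inequality \cite{Kla23}: a $t$-strongly log-concave measure with covariance $\preceq u\,\Id$ has Poincar\'e constant at most $\sqrt{u/t}$.

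\medskip
\noindent\emph{Third moments.} Let $\lambda_i$ be the eigenvalues of $A_t=A_t(Y_t)$, and let $\xi_{ijl}$ be the third central moments of $q_{t,Y_t}$ in an eigenbasis. Fix $l$. Let $H$ be the matrix of those $\xi_{ijl}$ with $\lambda_i,\lambda_j\le\lambda_l$, and let $V$ be the centered posterior vector restricted to these coordinates. By Pr\'ekopa's theorem, $V$ is $t$-strongly log-concave. Hence
\[
|H|^4\le\lambda_l\,\mathrm{Var}(V^*HV)\le\lambda_l\cdot\sqrt{\lambda_l/t}\cdot4\lambda_l|H|^2,
\qquad\text{so}\qquad|H|^2\le4t^{-1/2}\lambda_l^{5/2}.
\]

The process $A_t$ has drift $-A_t^2$, and its diffusion coefficients are the third central moments \cite{Eld13,KL25}. Let $f$ be a nondecreasing convex $C^2$ function with $f''$ nondecreasing. A divided difference of $f'$ at $\lambda_i,\lambda_j$ is at most $f''(\max\{\lambda_i,\lambda_j,\lambda_l\})$. It\^o's formula and the symmetry of $\xi$ now give
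\begin{equation}\label{eq:ito}
\frac{d}{dt}\E\tr f(A_t)\le\frac12\E\sum_{i,j,l}\xi_{ijl}^2\,\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\le6t^{-1/2}\,\E\sum_l\lambda_l^{5/2}f''(\lambda_l).
\end{equation}

\medskip
\noindent\emph{The test function.} Fix an integer $m\ge864$. Let $f$ vanish on $[0,1]$ and satisfy
\[
f''(\lambda)=m(m-1)\min\{(\lambda-1)_+,1\}^{m-2}.
\]
Then $f(\lambda)\le(\lambda-1)_+^m$, with equality for $\lambda\le2$. For $\lambda\le3$ we have $\lambda^{5/2}f''\le16m^2f^{1-2/m}$. For $\lambda\ge3$ we have $f\ge m(m-1)(\lambda-2)^2/2$, so $\lambda^2f''\le18f$.

Put $\Phi(t)=\frac1d\E\tr f(A_t)$. Using \eqref{eq:ito}, the bound $\lambda_l\le1/t$, and Jensen's inequality, we get
\[
\Phi'\le96m^2t^{-1/2}\Phi^{1-2/m}+108\,\Phi/t .
\]
Wherever $\Phi>0$, the function $\phi=\Phi^{2/m}$ therefore satisfies $\phi'\le192mt^{-1/2}+\phi/(4t)$. Equivalently,
\[
(t^{-1/4}\phi)'\le192m\,t^{-3/4}.
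\]

By compact support, $A_t$ is an It\^o process with bounded coefficients, and $A_0\preceq\Id$. Hence $\Phi(t)\le\E\|A_t-A_0\|_\op^m\le C_{q,m}t^{m/2}$ for $t\le1$. The constant here may depend on $q$, but it shows that $t^{-1/4}\phi(t)\to0$ as $t\to0$. Integrating from the last zero of $\phi$ gives $\phi(t)\le768m\sqrt t$, with no dependence on $q$ or $d$.

Since $f\ge1$ on $[2,\infty)$, the expected fraction of eigenvalues above $2$ is at most $(768m\sqrt t)^{m/2}$. All eigenvalues are at most $1/t$. For $r\ge108$, taking $m=8r$ gives
\[
\|(A_t-2\Id)_+\|_r\le t^{-1}(6144\,r\sqrt t)^4=6144^4\,r^4t .
\]
Smaller $r$ follow from monotonicity of the norms, after enlarging the constant. \qed

\end{document}
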